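# The Regret of Convergence-Aware Windowed UCB: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that fine-tunes several language-model adapters must decide which one to update next. Li et al. [2026] model this decision as a bandit problem with saturating rewards and claim logarithmic dynamic regret for their scheduler, WCA-UCB. **We do not prove that theorem at full strength, because it is false.** After correcting an indexing slip that makes its hypotheses contradictory, we give a noiseless two-arm instance that satisfies all of them and forces linear regret on every policy. We then prove a corrected theorem for the same algorithm and the same regret. With explicit parameter choices, the claimed bound holds up to two additional terms, and its gap dependence improves from $1/\Delta^2$ to $1/\Delta$. The proof consists of one concentration lemma and a deterministic count, and it does not require any change to be detectable. Examples show that neither additional term can be removed.

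## 1 Introduction

An edge server can keep only a few adapters ready for training, and it updates one at a time. Each adapter eventually stops benefiting from updates, while a new tenant or a shift in the data can make its slot useful again. Li et al. [2026] treat the slots as bandit arms. Their scheduler, WCA-UCB, adds a saturation test and a degradation test to a windowed confidence index.

Their Theorem 1 compares WCA-UCB with an oracle that is paid the best pre-saturation average reward in every round. An arm, however, offers only finitely many profitable pulls in each segment. The oracle is still paid after these pulls are used up, and no scheduler can keep pace with it.

A logarithmic guarantee survives against arms that have neither saturated nor improved unnoticed. The reason is simple. Such an arm keeps an optimistic index, so a clearly worse arm cannot be selected once its window holds enough current samples. Old samples leave the window whether or not a change is detected.

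This note provides: (1) a counterexample to the original theorem that applies to every policy; (2) a corrected bound with explicit constants and a short proof; (3) a version whose benchmark drops arms when they saturate; and (4) examples showing why the corrections are needed.

## 2 Related Work

**Optimism under decaying rewards.** Our count of suboptimal pulls follows Auer et al. [2002]. Levine et al. [2017] use averages over each arm's latest pulls for rotting rewards. The closest technique is that of Seznec et al. [2019, 2020], who control all windows on one event and observe that old samples remain optimistic when means decrease. The 2020 paper obtains logarithmic regret for decreasing piecewise-stationary rewards without a detectability assumption. We borrow both ideas and add the accounting for the resets and averaged benchmark of WCA-UCB. Comparing only with available arms is familiar from sleeping bandits [Kleinberg et al., 2010].

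**Forgetting and change detection.** Charging one window of samples to each change comes from Garivier and Moulines [2008, Theorem 7]. Their Theorem 13 exploits an unnoticed improvement of a neglected arm, which is also the idea of our Example 1. Cao et al. [2019] analyze a windowed two-sample detector through its false alarms and detection delay, as do Li et al. [2026]. For the degradation detector, we need only exclude false alarms. We know of no other analysis of WCA-UCB.

## 3 Preliminaries & Problem Formulation

**Arms and segments.** There are $K$ arms and $T$ rounds. For each arm, the rounds are divided in advance into intervals called segments. We write $s=(i,j)$ for segment $j$ of arm $i$, $S_s$ for its set of rounds, and $s(i,t)$ for the segment of arm $i$ containing round $t$.

A segment is *announced* if it is the arm's first segment or begins with a tenant replacement, which the scheduler observes. Replacements occur only at segment starts. There are $M$ segments in total, of which $U$ are unannounced.

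**Observations.** In round $t$, the scheduler selects an arm $I_t$ and observes a net reward $r_t$ (gain minus adaptation cost) and a proxy $z_t$. Conditioning below is on the past and on $I_t$. The $n$-th pull in segment $s$ has conditional mean reward $\mu_s(n)$. A noise variable $\xi$ is conditionally $B$-sub-Gaussian if the conditional expectation of $e^{\lambda\xi}$ is at most $e^{\lambda^2B^2/2}$ for all real $\lambda$.

**Assumption 1** (Rewards). *Each segment $s$ of arm $i$ has a saturation time $\nu_s\in\mathbb N$ such that*
$$\mu_s(1)\ge\dots\ge\mu_s(\nu_s)\ge\Delta_i^{\rm sat}>0,\qquad \mu_s(n)\le-2\tau_{\rm sat}<0\quad(n>\nu_s).$$
*The reward noise is conditionally $B$-sub-Gaussian.*

Pulls with $n\le\nu_s$ are called *ascending*, and later pulls are called *saturated*.

**Assumption 2** (Proxies). *Within segment $s$, the proxy has constant conditional mean $\theta_s$ and conditionally $B_z$-sub-Gaussian noise.*

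**Remark 1.** Li et al. impose the saturation inequality for $n\ge\nu_s$. Read literally, this makes $\mu_s(\nu_s)$ both positive and negative, so their theorem applies to no instance. We use $n>\nu_s$, as their Appendix C.4 does.

Define the ascending average and the largest deviation from it by
$$\bar\mu_s=\frac1{\nu_s}\sum_{n=1}^{\nu_s}\mu_s(n),\qquad \beta=\max_s\max_{n\le\nu_s}|\mu_s(n)-\bar\mu_s|.$$
Let $L$ be the length of an interval containing $0$ and all $\mu_s(n)$ with $n\le\max\{T,\nu_s\}$. The quantities $\beta$ and $L$ correspond to $C_{\rm bias}$ and $\Delta_{\max}$ in the original argument.

## 4 Methodology

We study Algorithm 1 of Li et al. together with the no-op action of their Remark 1. The no-op has reward $0$ and index $0$.

### 4.1 Windowed index

Each arm stores its last $W$ rewards since its latest reset. Put
$$\Lambda=\ln(1/\delta_T),\qquad b(n)=c\sqrt{\Lambda/n}.$$
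A frozen arm has index $-\infty$. An unfrozen arm with $n$ stored rewards has index $+\infty$ if $n=0$, and otherwise the average of those rewards plus $b(n)$. The scheduler selects an action of largest index.

One formula in Section 4.1 of Li et al. counts the last $W$ rounds rather than the last $W$ pulls. We follow their pseudocode. Theorem 1 below holds under either convention.

### 4.2 Saturation and degradation tests

A *reset* empties all windows of an arm. An announcement resets and unfreezes the arm. After each pull, two tests are applied to the pulled arm in the following order, each only if its window is full.

- **Saturation.** If the last $\omega_{\rm sat}$ net rewards average at most $-\tau_{\rm sat}$, reset and freeze the arm.
- **Degradation.** If the newest quarter of the last $\omega_{\rm deg}$ proxies has an average at least $\tau_{\rm deg}$ above that of the other three quarters, reset the arm. Here $\omega_{\rm deg}$ is a multiple of $4$.

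## 5 Theoretical Analysis

The benchmark and regret of Li et al. are
$$\mu_t^*=\max_i\bar\mu_{s(i,t)},\qquad R(T)=\sum_{t=1}^T\bigl(\mu_t^*-\mathbb E r_t\bigr).$$

**Assumption 3** (Gaps). *There are numbers $\Delta_s\in(0,L]\cup\{\infty\}$ such that $\mu_t^*-\bar\mu_s\notin(0,\Delta_s)$ at every $t\in S_s$ at which the next pull in $s$ would be ascending. Write $\Delta_{\min}=\min_s\Delta_s$.*

The positive gaps of Li et al. have this property. A segment that is always optimal is assigned $\Delta_s=\infty$ and drops out of the sums below.

### 5.1 The original claim

Theorem 1 of Li et al. assumes two further conditions:

- **(i)** The expected average in the saturation window is at least $2\tau_{\rm sat}$ after an ascending pull and at most $-2\tau_{\rm sat}$ after a saturated pull.
- **(ii)** At each change of segment, the proxy mean increases by at least $4\tau_{\rm deg}$. This also supplies their proxy gap $\Delta_i^{\rm deg}$.

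It asserts that
$$R(T)\le C_1\Lambda\sum_s\Delta_s^{-2}+C_2M\max\{\omega_{\rm sat},\omega_{\rm deg}\}+O(1),\tag{1}$$
where $C_1,C_2$ depend only on $B,B_z,c,\Delta_i^{\rm sat},\Delta_i^{\rm deg},W$. For $M=O(1)$, $\delta_T=T^{-2}$ and windows of length $O(\log T)$, it further asserts that
$$R(T)=\tilde O(\log T/\Delta_{\min}^2).\tag{2}$$

**Theorem 1** (Counterexample). *Under Assumption 1, every policy satisfies*
$$R(T)\ge\sum_{t=1}^T\mu_t^*-\sum_s\nu_s\bar\mu_s.\tag{3}$$
*For each $\nu\ge1$, there is an instance independent of $T$, with $K=M=2$ and $\Delta_{\min}=1$, that satisfies Assumptions 1–3, (i) and (ii), and on which every policy has $R(T)\ge2T-3\nu$. Hence (1) and (2) are false.*

*Proof.* Only ascending pulls have positive means, and those of segment $s$ sum to at most $\nu_s\bar\mu_s$. This proves (3).

Take two noiseless arms with one segment each, constant proxies, and $\tau_{\rm sat}=1/2$. Arm 1 pays $2$ on each of its first $\nu$ pulls, and arm 2 pays $1$ on each of its first $\nu$ pulls. Afterwards both pay $-(3\nu+1)$. Assumptions 1–3 hold, and (ii) is vacuous.

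For (i), a window ending in an ascending pull has average at least $1$. A window with $q\le\nu$ ascending pulls and $p\ge1$ saturated pulls has sum at most $2q-(3\nu+1)p\le-(p+q)$, so its average is at most $-1$. Thus (i) holds for every window length.

Since $\mu_t^*=2$, inequality (3) gives $R(T)\ge2T-3\nu$. With fixed windows and $\delta_T=T^{-2}$, the right-hand sides of (1) and (2) are polylogarithmic in $T$. □

By (3), the same failure occurs whenever $M$ and the totals $\nu_s\bar\mu_s$ stay bounded and the $\Delta_i^{\rm sat}$ are fixed. Appendix C.4 of Li et al. charges the pulls made before saturation is detected, but omits the later rounds in which the oracle is still paid for the frozen arm.

### 5.2 The corrected bound

**Definition 1** (Live arms). *Arm $i$ is* live *at round $t$ if every earlier pull of $i$ since its latest announcement was ascending and belonged to a segment $s$ with $\bar\mu_s\ge\bar\mu_{s(i,t)}$.*

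An arm therefore stops being live only through a saturated pull or an unannounced increase of its average. An announcement makes it live again.

We choose parameters satisfying
$$\delta_T\le T^{-2},\quad c\ge2B,\quad W>\frac{16c^2\Lambda}{\Delta_{\min}^2},\quad \omega_{\rm sat}\ge\frac{4B^2\Lambda}{\tau_{\rm sat}^2},\quad \omega_{\rm deg}\ge\frac{64B_z^2\Lambda}{\tau_{\rm deg}^2}.\tag{4}$$

**Theorem 2** (Regret of WCA-UCB). *Let $T\ge2$, and suppose that Assumptions 1 and 2 and the choices (4) hold. Set*
$$G=32c^2\Lambda\sum_s\frac1{\Delta_s}+L\bigl(M(2\omega_{\rm sat}+1)+UW+4\bigr),$$
$$V=4\beta T\cdot\mathbf 1\{\Delta_{\min}<4\beta\},\qquad D=\sum_{t=1}^T\mu_t^*\,\mathbb P(\text{no arm attaining }\mu_t^*\text{ is live at }t).$$

*(a) Under Assumption 3, $R(T)\le G+V+D$.*

*(b) Let $\mu_t^\circ$ be the largest $\bar\mu_{s(i,t)}$ among live arms, or $0$ if there are none. If Assumption 3 holds with $\mu_t^\circ$ in place of $\mu_t^*$, then*
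$$\sum_{t=1}^T\mathbb E[\mu_t^\circ-r_t]\le G+V.$$

Conditions (i) and (ii) are not needed. The term $D$ accounts for rounds in which every optimal arm has saturated or improved unannounced. The term $V$ appears only when decay within an ascending phase is comparable to the gaps.

**Corollary 1** (Logarithmic regret). *In Theorem 2(a), suppose that $\Delta_{\min}\ge4\beta$ and that, almost surely, some optimal arm is live in every round. Then (1) holds with $C_1=32Lc^2$ and $C_2=L(W+3)$. If also $M=O(1)$, $\delta_T=T^{-2}$, $\Delta_{\min}<\infty$, and the windows are the smallest allowed by (4), then $R(T)=O(\log T/\Delta_{\min}^2)$ for fixed $L,B,c,\tau_{\rm sat}$.*

*Proof.* Here $V=D=0$. Substitute $1/\Delta_s\le L/\Delta_s^2$ and $U\le M$ into $G$, and use $\Delta_{\min}\le L$ for the last claim. □

For example, the liveness hypothesis holds if, in every round, some optimal arm is in an announced segment with $\nu_s\ge|S_s|$. The other arms may saturate or change unannounced.

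**Proof outline.** Appendix A contains the full proof. On one event, every window average is accurate. Live arms are then optimistic, and the degradation test fires at most once per segment. Each segment therefore has at most two runs of pulls. A run contains at most $W$ clearly suboptimal ascending pulls and at most $\omega_{\rm sat}$ saturated pulls. Summing the bonuses in a run that starts with empty windows gives the $1/\Delta_s$ term.

## 6 Necessity of the Corrections

Theorem 1 has $\beta=0$, so it already shows that $D$ cannot be removed. The following examples give three further failures, in which no saturated pull is ever made. Each has two arms, $\Delta_{\min}=1$ and $\tau_{\rm sat}=1/2$, and satisfies Assumptions 1–3, (i) and (ii). Unless stated otherwise, each arm has one segment, $\nu_s=T$, rewards are noiseless, and proxies are constant. Ties go to arm 1.

**Example 1: an unannounced improvement.** Let $T\ge4W+2$ be even. Both arms enter an unannounced segment after round $T/2$, at which point their proxies rise by $4\tau_{\rm deg}$. Arm 1 always pays $2$. Arm 2 pays $1$ in the first half and $3$ in the second.

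The index of arm 1 never falls below $2+b(W)$, so arm 2 receives at most $W$ pulls in the first half. Arm 1 therefore receives its $(W+1)$-st pull in that half, with index exactly $2+b(W)$. At that moment the index of arm 2 is no larger, and it stays unchanged until arm 2 is pulled. Hence arm 2 is never pulled again, and $R(T)\ge T/2$.

**Example 2: decay within a segment.** Arm 2 pays $2$. Arm 1 pays $5$ for $2W$ pulls, then $1$ for $2W$ pulls, and then $-6\omega_{\rm sat}$. Its ascending average is $3$.

After $3W$ pulls, arm 1 has index $1+b(W)$ and is never selected again. The total reward is at most $2T+6W$, so $R(T)\ge T-6W$. Both arms remain live, so $D=0$, while $G$ is polylogarithmic for logarithmic windows. Thus $V$ cannot be removed from either part of Theorem 2.

**Example 3: short windows.** Arm 1 pays $-1$ or $5$ independently with equal probability, and arm 2 pays $1$. Here $V=D=0$. Let $w=\min\{W,\omega_{\rm sat}\}$.

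After $w$ consecutive rewards of $-1$, arm 1 is frozen or has index $-1+b(W)$. In either case it is never selected again. Each disjoint block of $w$ rewards has this form with probability $2^{-w}$, so arm 1 receives at most $w2^w$ pulls in expectation. Hence $R(T)\ge T-w2^w$, and both windows must be at least of order $\log T$. Gulati et al. [2026, Proposition 4] use a similar losing streak against a different short-memory estimator.

## 7 Limitations

Theorem 2 is a corrected statement and does not have the generality originally claimed. The choices (4) require upper bounds on the noise and a lower bound on the gaps. The constants depend on $L$, which the original argument uses but its statement omits.

The condition $\Delta_{\min}\ge4\beta$ is restrictive for steep learning curves, and we do not claim that its constant or those in (4) are sharp. Finally, the benchmark in part (b) depends on the scheduler's past actions, so that part is not a guarantee against the best clairvoyant schedule.

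## 8 Conclusion

No policy achieves the logarithmic regret claimed for WCA-UCB under the original hypotheses. With suitable windows and moderate decay, WCA-UCB does achieve it against the best live arm. The proof requires only uniform accuracy of the window averages and a count over at most two runs per segment.

## A Technical Proofs

### A.1 A common benchmark

For part (a) of Theorem 2, let $v_t=\mu_t^*$ if some arm attaining $\mu_t^*$ is live, and let $v_t=0$ otherwise. Then $\sum_t\mathbb E[\mu_t^*-v_t]=D$. For part (b), let $v_t=\mu_t^\circ$.

In both cases, $v_t$ is either $0$ or the current average of a live arm, and $v_t-\bar\mu_s\notin(0,\Delta_s)$ at every ascending pull in $s$. Writing $m_t$ for the conditional mean of $r_t$, it suffices to prove
$$\mathbb E\sum_{t=1}^T(v_t-m_t)\le G+V.\tag{5}$$
Each summand is at most $L$.

### A.2 One concentration event

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-4T^{-2}$ on which the following holds. Over any $n$ consecutive pulls of any one arm, the average reward noise has absolute value at most $2B\sqrt{\Lambda/n}$, and the average proxy noise has absolute value at most $2B_z\sqrt{\Lambda/n}$.*

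*Proof.* Fix $u,n\le T$ and put $\xi_t=r_t-m_t$. Let $e_t$ indicate that $t$ is among the first $n$ rounds, starting from $u$, in which action $I_u$ is selected. The past and $I_t$ determine $e_t$, so successive conditioning gives
$$\mathbb E\exp\Bigl(\lambda\sum_te_t\xi_t-\tfrac12\lambda^2B^2\sum_te_t\Bigr)\le1.$$
Since $\sum_te_t\le n$, we have $\mathbb E\exp(\lambda\sum_te_t\xi_t)\le e^{\lambda^2B^2n/2}$. Chernoff's bound yields
$$\mathbb P\Bigl(\Bigl|\sum_te_t\xi_t\Bigr|>2B\sqrt{n\Lambda}\Bigr)\le2e^{-2\Lambda}\le2T^{-4}.$$
The same argument applies to the proxy. Take a union bound over $u$, $n$ and the two signals. □

Until Section A.5, we work on $\mathcal E$. The choices (4) then give three facts.

- **(F1)** If an unfrozen arm stores $n\ge1$ rewards whose conditional means average $a$, its index lies in $[a,a+2b(n)]$.
- **(F2)** A full saturation window has error at most $\tau_{\rm sat}$. The test therefore does not fire if all pulls in the window are ascending, and it fires if all are saturated.
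- **(F3)** The degradation test does not fire on a window drawn from a single segment. Indeed, its two averages have errors at most $\tau_{\rm deg}/2$ and $\tau_{\rm deg}/(2\sqrt3)$.

### A.3 Live arms and runs

Every pull of a live arm $i$ since its latest announcement had a mean that was positive and at least $\bar\mu_{s(i,t)}-\beta$. By (F2), the arm is not frozen. By (F1), its index is positive and at least $\bar\mu_{s(i,t)}-\beta$; this also holds if its window is empty. Since the no-op has index $0$,
$$\text{the selected action has index at least }v_t-\beta.\tag{6}$$
Moreover, the no-op is selected only when $v_t=0$, so it contributes nothing to (5).

Fix a segment $s$. After a reset within $S_s$, the arm's windows hold only samples from $s$ until the segment ends. By (F3), the degradation test therefore fires at most once in $s$, and never if $s$ is announced. A saturation reset ends the pulls in $s$, since the no-op is preferred to a frozen arm.

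Split the pulls in $s$ after the degradation reset, if there is one, and call the resulting groups *runs*. An announced segment has at most one run, which starts with empty windows. An unannounced segment has at most two runs, the second of which starts with empty windows.

### A.4 Regret in ascending phases

The ascending pulls in $s$ are its first $N$ pulls, for some $N\le\nu_s$. By monotonicity, their means sum to at least $N\bar\mu_s$. Their contribution to (5) is therefore at most the sum, over these pulls, of
$$g_t=v_t-\bar\mu_s\le L.$$

Call an ascending pull *costly* if $g_t>0$ and $g_t\ge4\beta$. Any other ascending pull has $g_t\le0$ or $\Delta_{\min}\le g_t<4\beta$. Over all segments, these other pulls contribute at most $V$.

Consider a costly pull made while the reward window holds $n\ge1$ samples, all from $s$. Those samples have means at most $\bar\mu_s+\beta$. By (6) and (F1),
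$$v_t-\beta\le\bar\mu_s+\beta+2b(n).$$
Since $2\beta\le g_t/2$, this gives
$$\Delta_s\le g_t\le4b(n),\qquad\text{and hence}\qquad n\le q_s:=\frac{16c^2\Lambda}{\Delta_s^2}<W.\tag{7}$$

After $W$ pulls in a run, the window is full and holds only samples from $s$. By (7), every costly pull is therefore among the first $W$ pulls of its run. The costly pulls of any run thus contribute at most $LW$.

If the run starts with empty windows, its first $W$ pulls see $n=0,1,\dots,W-1$ samples in turn. By (7), its costly pulls then contribute at most
$$L+\sum_{1\le n\le q_s}4b(n)\le L+8c\sqrt{\Lambda q_s}=L+\frac{32c^2\Lambda}{\Delta_s}.\tag{8}$$

Apply the bound $LW$ to the first run of each unannounced segment, and apply (8) to all other runs. The ascending pulls contribute at most
$$V+LUW+LM+32c^2\Lambda\sum_s\frac1{\Delta_s}.\tag{9}$$

### A.5 Saturated pulls and completion of the proof

Once a segment has a saturated pull, all its later pulls are saturated. On $\mathcal E$, fact (F2) freezes the arm after at most $\omega_{\rm sat}$ such pulls in one run. There are at most $2M$ runs, so saturated pulls contribute at most $2LM\omega_{\rm sat}$.

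The complement of $\mathcal E$ contributes at most $LT\cdot4T^{-2}\le4L$ in expectation. Adding these two amounts to (9) gives (5), which proves both parts of Theorem 2. □
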